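# Minimax Integrity Risk in Gaussian Transient Change Detection When Only a Minimum Change Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite moving average (FMA) monitors for satellite navigation are tuned to the smallest change of interest, and their missed detection bound is used to declare availability. We determine what can be guaranteed if larger changes must also be detected. The samples are independent and Gaussian with a known nominal law. The change lasts $m$ samples, and only lower bounds $\tilde\mu\ge0$ and $\tilde\sigma\ge1$ on its standardized mean and standard deviation are known. With the window, the false alarm constraint and $\tilde\sigma$ fixed, the bound at the minimum change decays like a Gaussian tail in $\tilde\mu$. In contrast, the worst-case risk of the FMA tuned to that change does not tend to zero, and the least worst-case risk over all stopping times has order $\tilde\mu^{-m}$ (for a false alarm probability below $1/3$ over a period of at least $m$ samples). We then show that a single Gaussian alternative is exactly least favourable for one window, at every window length and per-window false alarm level $p$. As $p\to0$, with false alarm probability at most $1/2$, the bound of the FMA tuned to this alternative equals the minimax risk up to a factor $1+o(1)$, uniformly in the minimum change, if and only if $m=o(\ln(1/p))$. The minimum change is itself least favourable for all $m$ and all $p\le10^{-2}$ if and only if $\tilde\sigma^2\ge1+\tilde\mu^2$.

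## I. Introduction

Safety-critical users of Global Navigation Satellite Systems (GNSSs) must be warned of a signal anomaly within a fixed time to alert. The probability that the warning comes too late is the *integrity risk*. A monitor may be declared *available* only when this risk is known to lie below a prescribed value. Transient change detection (TCD) is the statistical form of this problem: one minimizes the probability of a late alarm under a local constraint on false alarms.

Egea-Roca, Seco-Granados, López-Salcedo and Poor [1] bounded both error probabilities of the FMA stopping time and applied the bounds to three Gaussian multipath metrics. The parameters of the anomaly are unknown, so they tune the monitor to the minimum change that has to be detected. If only the mean or only the variance can change, a larger change is easier to detect, and the bound at the minimum change covers every case.

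Their slope asymmetry metric (SAM), however, changes in both mean and variance. Additional variance can then carry shifted samples back into the nominal range, so a larger change can be harder to detect. This raises two questions. What integrity risk can any stopping time guarantee when only a minimum change is known? How should the FMA be tuned to attain it?

### A. Related Literature

For known distributions, the Shewhart test is optimal when the change must be detected in one sample [2]. For longer windows, the FMA arises by optimizing error bounds within a family of window-limited CUSUM tests [3], [4]. Unknown durations are studied in [5]. Recently, Tajer and Heydari [6] solved an averaged version of the problem exactly under a run length constraint. They also obtained asymptotic minimax results when the window grows beyond the information accumulation time. Their post-change law is known.

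Robust detection treats an uncertain law by finding a least favourable one [7], [8]. The classical results, and their extension to quickest detection [9], require a stochastic ordering of likelihood ratios at all thresholds. The recent finite-sample result of Vera-Sigüenza and Esposito [10] also assumes an ordering, which they verify for one-parameter exponential families. For Gaussian alternatives with uncertain mean and covariance, Burnashev [11] characterized when one alternative can replace a whole set without loss in the Stein exponent. These results do not give an exact tuning for a short window with uncertain mean and variance, nor the corresponding sequential risk.

### B. Contributions

The first contribution is a minimax theory for closed convex sets of Gaussian changes whose variance is at least nominal and may be increased freely. One tuning of the FMA is exactly least favourable for a window, with no ordering assumption (Theorem 1). Its bound is matched by a lower bound for all stopping times, up to an explicit factor that does not depend on the set (Theorem 2). For small false alarm levels, we identify the exact range of window lengths in which this bound is uniformly asymptotic to the minimax risk (Theorem 3). The comparison is in ratio, so it remains informative at the very small risks that integrity requires.

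The second contribution concerns tuning to the minimum change. Theorem 4 gives the sharp condition for this tuning to be least favourable at all window lengths and all small levels. Corollaries 1 and 2 show that, for a fixed window and a large minimum mean change, the nominal, attainable and actual risks are of three different orders. For the SAM parameters of [1], no stopping time meets the integrity requirement once the variance may exceed its tuned value.

Several ingredients are borrowed. Log-concavity in the coordinates $(1/\sigma,\mu/\sigma)$ is known from likelihood theory [12]. The passage from a least favourable point to a saddle point follows a standard pattern [13]. Selecting a window with a small false alarm probability is an argument of Lai [14].

Section II describes the model and Section III gives the minimax results. Section IV treats the minimum change, Section V presents numerical results, and Section VI concludes. The longer proofs are in the appendices.

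## II. Background on Transient Change Detection

### A. Model and criterion

We standardize the metric by its known nominal mean and variance. Under $\mathbb P_v^\theta$, with $\theta=(\mu,\sigma)$, the samples are independent and

$$
x_n\sim\begin{cases}\mathcal N(0,1),& n<v\ \text{ or }\ n\ge v+m,\\ \mathcal N(\mu,\sigma^2),& v\le n<v+m.\end{cases}
$$

Under $\mathbb P_\infty$ there is no change. Stopping times may use an independent random seed. As in [1], [3], let

$$
C_\alpha=\Big\{T:\ \sup_{l\ge1}\mathbb P_\infty(l\le T<l+m_\alpha)\le\alpha\Big\},
$$

$$
\mathbb P_{\rm md}(T,\theta)=\sup_{v>m}\mathbb P_v^\theta(T\ge v+m\mid T\ge v).
$$

The restriction $v>m$ is the start-up convention used in the proof in [1]. Times with $\mathbb P_\infty(T\ge v)=0$ are omitted.

A *threat set* is a nonempty closed convex set $\Theta\subset\mathbb R\times[1,\infty)$ that excludes $(0,1)$ and is closed under increasing $\sigma$. The main example is the *quadrant* above a minimum change $\tilde\theta=(\tilde\mu,\tilde\sigma)\neq(0,1)$:

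$$
\Theta=\{\mu\ge\tilde\mu,\ \sigma\ge\tilde\sigma\},\qquad \tilde\mu\ge0,\quad\tilde\sigma\ge1. \tag{1}
$$

The worst-case and minimax integrity risks are

$$
R(T)=\sup_{\theta\in\Theta}\mathbb P_{\rm md}(T,\theta),\qquad R^*=\inf_{T\in C_\alpha}R(T).
$$

### B. The tuned FMA stopping time

Let $P_\theta=\mathcal N(\mu\mathbf 1,\sigma^2I_m)$ and $P_0=\mathcal N(0,I_m)$ be the laws of one window, with densities $f_\theta$ and $f_0$. The Neyman–Pearson acceptance region of level $u$ is

$$
A_\theta(u)=\Big\{x\in\mathbb R^m:\ \sum_{i=1}^m\big[(\sigma^2-1)x_i^2+2\mu x_i\big]\le h\Big\}, \tag{2}
$$

where $h$ is chosen so that $P_0(A_\theta(u))=1-u$. This region is a half-space if $\sigma=1$. Otherwise it is a ball centred at $-c\mathbf 1$, with $c=\mu/(\sigma^2-1)$. Define

$$
b(u,\theta)=P_\theta(A_\theta(u)),\qquad B(u)=\sup_{\theta\in\Theta}b(u,\theta).
$$

Let $F_{m,\lambda}$ be the noncentral chi-squared distribution function. For $\sigma>1$,

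$$
b(u,\theta)=F_{m,\sigma^2\lambda}\big(F_{m,\lambda}^{-1}(1-u)/\sigma^2\big),\qquad\lambda=mc^2. \tag{3}
$$

We write $z_u=\Phi^{-1}(1-u)$ and $\rho_u^2=F_{m,0}^{-1}(1-u)$.

The per-window level prescribed in [1] is

$$
p=1-(1-\alpha)^{1/m_\alpha},\qquad \frac{\alpha}{m_\alpha}\le p\le\frac{\alpha}{(1-\alpha)m_\alpha}. \tag{4}
$$

The FMA tuned to $\theta$ is

$$
T_\theta=\inf\{n\ge m:\ (x_{n-m+1},\dots,x_n)\notin A_\theta(p)\}.
$$

Theorem 1 of [1] gives $T_\theta\in C_\alpha$. A missed detection requires the changed window to lie in $A_\theta(p)$, and this window is independent of $\{T_\theta\ge v\}$. Hence, as in [1],

$$
\mathbb P_{\rm md}(T_\theta,\theta')\le P_{\theta'}(A_\theta(p)). \tag{5}
$$

We call $b(p,\tilde\theta)$ the *nominal bound*. It is the value of (5) when both the tuned and the actual change equal the minimum change.

## III. Statistical Performance Under an Uncertain Change

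We first show that one tuning protects against the entire threat set.

**Theorem 1.** Let $\Theta$ be a threat set, $m\ge1$ and $0<u<1$. The supremum $B(u)$ is attained, and every maximizer $\theta^*$ satisfies

$$
P_\theta(A_{\theta^*}(u))\le B(u)\qquad\text{for all }\theta\in\Theta. \tag{6}
$$

In particular, taking $u=p$ gives $R^*\le R(T_{\theta^*})\le B(p)$. For the quadrant (1), $\mu^*=\tilde\mu$.

*Proof:* See Appendix B. ∎

We call $\theta^*$ *least favourable*. It is allowed to depend on $m$ and $u$. For a quadrant, it is found by maximizing $b(u,(\tilde\mu,\sigma))$ over one variable, using (3).

By the Neyman–Pearson lemma at $\theta^*$, no test of level $p$ on one window has a worst-case miss probability below $B(p)$. This includes generalized likelihood ratio tests and banks of tuned tests. The next result extends the comparison to all stopping times.

**Theorem 2.** Let $\Theta$ be a threat set, $m_\alpha\ge m$ and $\alpha<1/3$. Put

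$$
q=\frac{\alpha}{(1-\alpha)\lfloor m_\alpha/m\rfloor}.
$$

Every $T\in C_\alpha$ satisfies $\mathbb P_{\rm md}(T,\theta)\ge b(q,\theta)$ for all $\theta\in\Theta$. Moreover,

$$
(3m)^{-3\sqrt m/z_q}\,B(p)\ \le\ B(q)\ \le\ R^*\ \le\ B(p). \tag{7}
$$

*Proof:* See Appendix C. ∎

The factor in (7) does not depend on $\Theta$, however small $B(p)$ may be. The reason is that a small enlargement of the acceptance region can be absorbed by a small increase of the variance, and that increase stays within the threat set.

Inequality (7) loses a factor of order $m$ in the false alarm level because it uses only disjoint windows. Using all windows gives the sharp range.

**Theorem 3.** Consider any sequence of triples $(m,m_\alpha,\alpha)$ with $\alpha\le1/2$ and $p\to0$. Then

$$
\inf_\Theta\frac{R^*}{B(p)}\to1\qquad\Longleftrightarrow\qquad\frac{m}{\ln(1/p)}\to0. \tag{8}
$$

The infimum may be taken over all threat sets or over quadrants only. In the range (8), $R(T_{\theta^*})/R^*\to1$ uniformly in $\Theta$.

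*Proof:* See Appendix D. ∎

In this range, neither the retuned FMA nor its bound can be improved by any constant factor. Outside it, the theorem says that the bound is not uniformly tight. It does not say whether the FMA itself is suboptimal there.

## IV. Tuning Signal Integrity Metrics to the Minimum Change

Throughout this section $\Theta$ is the quadrant (1). In the terminology of [1], $\tilde\sigma=1$ gives the C/N$_0$ monitor, $\tilde\mu=0$ gives the code discriminator monitor, and the general case gives the SAM monitor.

### A. When the minimum change is least favourable

**Theorem 4.**

(a) If $\tilde\sigma^2\ge1+\tilde\mu^2$ and $p\le10^{-2}$, then $\tilde\theta$ is least favourable at level $p$ for every $m$. Hence $R(T_{\tilde\theta})\le b(p,\tilde\theta)=B(p)$.

(b) Suppose that $\omega=(1+\tilde\mu^2)/\tilde\sigma^2>1$. Fix $\tilde\theta$ and $\alpha<1/3$, and let $m\to\infty$ with $m\le m_\alpha=e^{o(m)}$. Then

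$$
\liminf\frac1m\ln\frac{R^*}{b(p,\tilde\theta)}\ \ge\ \frac{\omega-1-\ln\omega}{2}\ >\ 0.
$$

*Proof:* See Appendix E. ∎

In the original units, the condition in (a) reads $\tilde\sigma_1^2\ge\sigma_0^2+(\tilde\mu_1-\mu_0)^2$. The location of this boundary comes from a Kullback–Leibler calculation of the kind treated in [11]. Part (a) shows that the same boundary is sufficient at every finite window length.

### B. Large mean changes

Comparing (2) with the test based on the sample mean gives

$$
b(p,\tilde\theta)\le\Phi\big((z_p-\sqrt m\,\tilde\mu)/\tilde\sigma\big). \tag{9}
$$

Thus the nominal bound decays like a Gaussian tail in $\tilde\mu$. The attainable risk decays only polynomially.

**Corollary 1.** Let $m_\alpha\ge m$ and $\alpha<1/3$, and put $\kappa(u)=(\rho_u^2/2e)^{m/2}/\Gamma(m/2+1)$. If $\tilde\mu>0$ and $\tilde\sigma^2\le1+\tilde\mu^2$, then

$$
R^*\ge\kappa(q)\,\tilde\mu^{-m}\exp\Big(-\frac{2m+\rho_q^2}{2\tilde\mu^2}\Big). \tag{10}
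$$

If $\tilde\mu>\rho_p/\sqrt m$, then

$$
R^*\le B(p)\le\kappa(p)\,\big(\tilde\mu-\rho_p/\sqrt m\big)^{-m}. \tag{11}
$$

*Proof:* Take $\theta=(\tilde\mu,\sigma)$ with $\sigma^2=1+\tilde\mu^2$. The ball $A_\theta(q)$ is centred at $-\mathbf 1/\tilde\mu$. Its radius is at least $\rho_q$, by fact (F2) of Appendix A.

On the concentric ball of radius $\rho_q$, the average of $|x-\tilde\mu\mathbf 1|^2$ is at most $m(\tilde\mu+1/\tilde\mu)^2+\rho_q^2$. Jensen's inequality therefore gives

$$
b(q,\theta)\ge\frac{(\rho_q^2/2\sigma^2)^{m/2}}{\Gamma(m/2+1)}\exp\Big(-\frac m2-\frac{m+\rho_q^2}{2\tilde\mu^2}\Big).
$$

Since $\sigma^{-m}\ge\tilde\mu^{-m}e^{-m/(2\tilde\mu^2)}$, Theorem 2 yields (10).

For (11), use the level-$p$ acceptance region $\{|x|\le\rho_p\}$. On it, $|x-\mu\mathbf 1|\ge d=\sqrt m\,\tilde\mu-\rho_p$ for every $\theta\in\Theta$. Therefore

$$
f_\theta(x)\le\sup_{s>0}\,(2\pi s^2)^{-m/2}e^{-d^2/2s^2}=\Big(\frac{m}{2\pi ed^2}\Big)^{m/2}.
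$$

Multiplying by the volume of the ball proves (11). ∎

The FMA tuned to the minimum change does not attain even this polynomial rate.

**Corollary 2.** Fix $m$, $m_\alpha$, $\alpha$ and $\tilde\sigma\ge1$. Then

$$
\liminf_{\tilde\mu\to\infty}R(T_{\tilde\theta})>0.
$$

If $\tilde\sigma=1$, then $R(T_{\tilde\theta})\ge\binom{2m}{m}4^{-m}$ for every $\tilde\mu>0$.

*Proof:* Put $a=(\tilde\sigma^2-1)/2$. By (2), $T_{\tilde\theta}$ compares the moving sum of $x_i+ax_i^2/\tilde\mu$ with a threshold. This threshold tends to $\sqrt m\,z_p$ as $\tilde\mu\to\infty$.

Take $v=m+1$ and the actual change $(\tilde\mu,\tilde\mu)$, which lies in $\Theta$ for large $\tilde\mu$. Write $x_{m+i}=\tilde\mu Y_i$, with independent $Y_i\sim\mathcal N(1,1)$. The event $\{T_{\tilde\theta}\ge v\}$ has probability $1-p$ and is independent of the $Y_i$. After division by $\tilde\mu$, the threshold and the pre-change terms vanish in probability. The conditional miss probability therefore tends to

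$$
\Pr\Big(\sum_{i=1}^j(Y_i+aY_i^2)<0\ \text{ for }j=1,\dots,m\Big).
$$

This is positive because $y+ay^2<0$ on an interval to the left of zero.

If $\tilde\sigma=1$, keep $\tilde\mu$ fixed, let the actual $\sigma$ tend to infinity, and divide by $\sigma$. The limit is the probability that a centred Gaussian random walk stays negative for $m$ steps. By Sparre Andersen's theorem [22, Ch. XII], it equals $\binom{2m}{m}4^{-m}$. ∎

For $m=6$, this last bound exceeds $0.22$, whatever the nominal bound may be.

## V. Numerical Results

We use the SAM setting of [1, Case 3]:

$$
m=6,\quad m_\alpha=300,\quad\alpha=10^{-2},\quad\tilde\mu^2=\frac{0.01}{0.00114},\quad\tilde\sigma^2=\frac{2.03}{1.14}.
$$

Here $q=1/4950<2.03\cdot10^{-4}$, and the condition of Theorem 4(a) fails.

### A. Availability

A risk of $8.75\cdot10^{-3}$ is reported in [1], and the monitor is declared available at the requirement $10^{-2}$. That calculation explicitly assumes that the actual change equals the tuned one. We now keep the same mean change and take $\sigma=3$.

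In (3) we have $\lambda=6\tilde\mu^2/64=0.82236\ldots$. If $N_y$ is Poisson with mean $y$, then

$$
F_{6,\lambda}(x)=\sum_{j\ge0}\Pr(N_{\lambda/2}=j)\Pr(N_{x/2}\ge j+3).
$$

The series for $1-F_{6,\lambda}(x)$ has $\Pr(N_{x/2}\le j+2)$ as its last factor. All terms are positive. Keeping the first four and rounding down gives

$$
1-F_{6,\lambda}(28.8)\ge(4.39+9.36+7.52+3.23)\cdot10^{-5}>q,
$$

$$
F_{6,9\lambda}(28.8/9)\ge(5.35+7.20+4.00+1.26)\cdot10^{-3}.
$$

By (3) and Theorem 2, every $T\in C_\alpha$ has

$$
\mathbb P_{\rm md}\big(T,(\tilde\mu,3)\big)>1.78\cdot10^{-2}.
$$

So no stopping time is available for a threat model containing this change, even if the stopping time is designed for it.

### B. Minimum detectable mean change

Keep the other parameters and require a risk of $10^{-7}$. Since $z_p<4$, (9) puts the nominal bound below $10^{-7}$ as soon as $\tilde\mu\ge4.5$.

On the other hand, $26<\rho_q^2<27$ and $\kappa(q)>18.2$. At $\tilde\mu=23$, (10) gives $R^*>1.18\cdot10^{-7}$, and $R^*$ is nonincreasing in $\tilde\mu$. A guarantee over the whole quadrant therefore requires a minimum mean change of more than 23 nominal standard deviations.

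## VI. Conclusions

When both the mean and the variance of a Gaussian transient are uncertain, the smallest change need not be the hardest to detect. For a fixed window, no stopping time can then make the worst-case risk decay faster than $\tilde\mu^{-m}$. Retuning the FMA to one least favourable change attains this order. As $p\to0$ with $m=o(\ln(1/p))$, it also attains the minimax risk in ratio, uniformly over threat sets.

The results assume independent samples, a known nominal law, and parameters that stay constant during the change. The polynomial limit uses variances of order $\tilde\mu^2$, so a justified upper bound on the variance is one way to avoid it. Exact sequential optimality at a fixed false alarm level is not claimed.

## Appendix A: Auxiliary Results

We use the following published facts.

**(F1)** For convex sets $C,D$ and $0<s<1$, $P_0((1-s)C+sD)\ge P_0(C)^{1-s}P_0(D)^s$. Marginals of log-concave densities are log-concave [15]. A log-concave density on $\mathbb R$ with standard deviation $\tau$ is at most $1/\tau$ [16, Lemma 5.5].

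**(F2)** For a symmetric convex set $K$ and a vector $a$, $P_0(K+ta)$ is nonincreasing in $t\ge0$ [17].

**(F3)** If $P_0(A)=\Phi(z)$, the $\delta$-neighbourhood of $A$ has $P_0$-measure at least $\Phi(z+\delta)$ [18].

**(F4)** The median of $\chi_n^2$ exceeds $n-2/3$ [19].

**(F5)** For each $\epsilon\in(0,1)$ there is $C_\epsilon\ge1$ with the following property. If $P$ is a log-concave probability measure and $K$ is symmetric and convex with $P(K)\le1-\epsilon$, then $P(tK)\le C_\epsilon\,t\,P(K)$ for $0\le t\le1$ [20, Theorem 1].

**(F6)** If $y_1,\dots,y_n\ge0$ are exchangeable and $t>0$, then $\Pr(\max_jj^{-1}\sum_{i\le j}y_i\ge t)\le\mathrm Ey_1/t$. This is Doob's inequality for the reverse martingale of sample means.

**(F7)** Two decreasing events in independent random variables are nonnegatively correlated [21].

## Appendix B: Proof of Theorem 1

The polynomial in (2) is nonconstant. Under $P_0$ it has a continuous distribution whose support is an interval, so its quantile $h$ is continuous in $\theta$. Consequently, $\theta_n\to\theta$ in $\Theta$ implies that the indicators of $A_{\theta_n}(u)$ converge almost everywhere to that of $A_\theta(u)$.

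It follows that $b(u,\cdot)$ is continuous. It is positive, and

$$
b(u,\theta)\le P_\theta(|x|\le\rho_u)\to0\qquad\text{as }|\theta|\to\infty.
$$

Hence a maximizer $\theta^*$ exists.

Introduce the coordinates $t=1/\sigma$ and $\nu=\mu/\sigma$, so that $P_\theta(A)=P_0(tA-\nu\mathbf 1)$. Given $\theta,\theta'\in\Theta$, define $\theta_s$ by

$$
(t_s,\nu_s)=(1-s)(t',\nu')+s(t,\nu).
$$

Then $\theta_s=[(1-s)t'\theta'+st\theta]/t_s$. This is a convex combination of $\theta'$ and $\theta$, so $\theta_s\in\Theta$. For convex $A$,

$$
t_sA-\nu_s\mathbf 1=(1-s)(t'A-\nu'\mathbf 1)+s(tA-\nu\mathbf 1).
$$

Thus (F1) gives

$$
P_{\theta_s}(A)\ge P_{\theta'}(A)^{1-s}P_\theta(A)^s. \tag{12}
$$

Take $\theta'=\theta^*$ and the convex set $A_s=A_{\theta_s}(u)$. The Neyman–Pearson lemma gives $P_{\theta^*}(A_s)\ge B(u)$. Therefore

$$
B(u)\ge P_{\theta_s}(A_s)\ge B(u)^{1-s}P_\theta(A_s)^s.
$$

So $P_\theta(A_s)\le B(u)$ for every $s\in(0,1)$. Letting $s\downarrow0$ proves (6), and (5) gives the bound on $R(T_{\theta^*})$.

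For a quadrant, $A_{\theta^*}(u)$ is either a ball centred at $-c\mathbf 1$ with $c\ge0$, or a half-space $\{\sum x_i\le h'\}$. In both cases its $P_{(\mu,\sigma^*)}$-measure is strictly decreasing in $\mu\ge0$. Hence (6) forces $\mu^*=\tilde\mu$. ∎

## Appendix C: Proof of Theorem 2

### A. Dependence on the level

**Lemma 1.** For every threat set and $0<u\le w<1/2$,

$$
B(u)\le(w/u)^{3\sqrt m/z_w}B(w).
$$

*Proof:* Assume $u<w$ and put $\delta=z_u-z_w$. The normal hazard rate at $z$ is at least $z$, so $\delta\le\ln(w/u)/z_w$.

Let $A$ be the region in (6) at level $w$, and let $A^\delta$ be its closed $\delta$-neighbourhood. By (F3), $P_0(A^\delta)\ge1-u$. Hence $b(u,\theta)\le P_\theta(A^\delta)$ for every $\theta\in\Theta$.

There is an affine map $\psi$ from $A$ onto $A^\delta$ that moves each point of $A$ by at most $\delta$. For a half-space it is a translation. For a ball of radius $r$ it is the dilation by $1+\delta/r$ about the centre. In the latter case, (F2) and (F4) give $r^2\ge m-2/3\ge m/3$. In both cases the Jacobian is at most $e^{2\delta\sqrt m}$.

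Put $\eta=\delta/\sqrt m$. For $x\in A$,

$$
|\psi(x)-\mu\mathbf 1|^2\ge\frac{|x-\mu\mathbf 1|^2}{1+\eta}-\frac{\delta^2}{\eta}.
$$

Let $\theta'=(\mu,\sigma\sqrt{1+\eta})$, which belongs to $\Theta$. Since $\sigma\ge1$,

$$
f_\theta(\psi(x))\le(1+\eta)^{m/2}e^{\delta^2/2\eta}f_{\theta'}(x)\le e^{\delta\sqrt m}f_{\theta'}(x).
$$

Integrating over $A$ gives

$$
P_\theta(A^\delta)\le e^{3\delta\sqrt m}P_{\theta'}(A)\le e^{3\delta\sqrt m}B(w).
$$

Take the supremum over $\theta$. ∎

### B. Reduction to one window

Write $X_v=(x_v,\dots,x_{v+m-1})$. For a stopping time $T$, define

$$
\varphi_v(x)=\mathbb P_\infty(T<v+m\mid T\ge v,\ X_v=x).
$$

The past and the seed are independent of $X_v$, and their law does not depend on $\theta$. Thus, for $v>m$,

$$
\mathrm E_0\varphi_v=\mathbb P_\infty(T<v+m\mid T\ge v),\qquad\mathbb P_{\rm md}(T,\theta)\ge\mathrm E_\theta(1-\varphi_v). \tag{13}
$$

Let $T\in C_\alpha$ and $k=\lfloor m_\alpha/m\rfloor$. Consider $v_j=jm+1$ for $j=1,\dots,k$. The windows starting at these times are disjoint and cover at most $m_\alpha$ consecutive samples. So one of them has $\mathbb P_\infty(v_j\le T<v_j+m)\le\alpha/k$.

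Also $\mathbb P_\infty(T\ge v_j)\ge1-\alpha$, because $v_j-1\le m_\alpha$. Hence $\mathrm E_0\varphi_{v_j}\le q$. The Neyman–Pearson lemma and (13) give $\mathbb P_{\rm md}(T,\theta)\ge b(q,\theta)$, and so $R^*\ge B(q)$.

Finally, $q<1/2$. By (4) and $k\ge m_\alpha/(2m)$, we have $1\le q/p\le3m$. Lemma 1 and Theorem 1 complete (7). ∎

## Appendix D: Proof of Theorem 3

### A. Sufficiency

Suppose that $m=o(\ln(1/p))$, and write $z=z_p$. Then $z^2/m\to\infty$ and $mp^{3/4}\to0$. All estimates below are uniform in $\Theta$ and in $T\in C_\alpha$.

*Step 1: choice of the change time.* Let $N$ be the least multiple of $m_\alpha$ that is at least $4m$. By (4), eventually

$$
\mathbb P_\infty(T\le N)\le\frac{N\alpha}{m_\alpha}\le\min\{Np,\ \alpha+4mp\}\le\frac34. \tag{14}
$$

The set $V=\{m+1,\dots,N-m+1\}$ has at least $N/2$ elements, and $\mathbb P_\infty(T\ge v)\ge1/4$ for $v\in V$. Each time belongs to at most $m$ windows. Therefore some $v'\in V$ satisfies

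$$
\mathrm E_0\varphi_{v'}\le8mp. \tag{15}
$$

We next remove the factor $m$ on a suitable set of windows. Define

$$
\mathcal G=\Big\{x\in\mathbb R^m:\ \sum_{i=m-j+1}^mx_i^2\ge2j\ \text{ for }1\le j\le m\Big\},
$$

$$
H_v=\Big\{\sum_{i=v+m}^{v+m+j-1}x_i^2<2j\ \text{ for }1\le j\le m\Big\}.
$$

By (F6), $\mathbb P_\infty(H_v)\ge1/2$. The event $H_v$ is independent of

$$
D_v=\{v\le T<v+m,\ X_v\in\mathcal G\}.
$$

The events $D_v\cap H_v$ are pairwise disjoint. Indeed, suppose that two of them occur, with indices $l<v$. Both windows contain $T$, so $v-l<m$. The block of samples $l+m,\dots,v+m-1$ is a suffix of $X_v$, so its mean square is at least 2. By $H_l$ its mean square is less than 2, a contradiction.

For $v\in V$ these events lie in $\{T\le N\}$. Hence (14) gives $\sum_{v\in V}\mathbb P_\infty(D_v)\le2Np$, and some $v\in V$ satisfies

$$
\mathrm E_0[\varphi_v1_{\mathcal G}]\le16p. \tag{16}
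$$

*Step 2: a lower bound on the risk.* Let $\theta$ be least favourable at level $17p$. Put $A=A_\theta(p)$ and $Q=P_\theta(\cdot\mid A)$. By (16), the test $1-(1-\varphi_v1_{\mathcal G})1_A$ has level at most $17p$. Therefore

$$
B(17p)\le\mathrm E_\theta\big[(1-\varphi_v1_{\mathcal G})1_A\big]\le R(T)+P_\theta(A)\,Q(\mathcal G^c).
$$

We have $P_\theta(A)\le B(p)$ and $z_{17p}\sim z$. Lemma 1 now gives

$$
\frac{R(T)}{B(p)}\ge17^{-3\sqrt m/z_{17p}}-Q(\mathcal G^c)=1-o(1)-Q(\mathcal G^c). \tag{17}
$$

Fix $\epsilon\in(0,1)$ and let $K=\{|x|\le z/2\}$. We distinguish two cases.

*Step 3: the case $P_\theta(K)>1-\epsilon$.* On $K$,

$$
f_\theta/f_0\le e^{|x|^2/2}\le e^{z^2/8}\le p^{-1/4}.
$$

By (13) and (15), $R(T)\ge1-\epsilon-8mp^{3/4}$. Since $B(p)\le1$, we obtain $R(T)/B(p)\ge1-\epsilon-o(1)$.

*Step 4: the case $P_\theta(K)\le1-\epsilon$.* Every half-space containing $A$ has $P_0$-measure at least $1-p$, and so contains $\{|x|\le z\}$. As $A$ is closed and convex, $K\subset A$.

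Apply (F5) to $P_\theta$ with $t=1/(2C_\epsilon)$. This gives $Q(tK)\le1/2$. The law $Q$ is exchangeable, so

$$
M^2:=\mathrm E_Qx_1^2=\frac{\mathrm E_Q|x|^2}{m}\ge\frac{t^2z^2}{8m}\to\infty.
$$

By (F1), $x_1$ has a log-concave density under $Q$. Let $\tau$ be its standard deviation, and fix $a>0$.

- If $\tau^2\ge M$, then (F1) gives $Q(|x_1|\le a)\le2a/\sqrt M$.
- If $\tau^2<M$, then $|\mathrm E_Qx_1|\ge\sqrt{M^2-M}$. For large $M$, Chebyshev's inequality gives $Q(|x_1|\le a)\le M/(\sqrt{M^2-M}-a)^2$.

Both bounds tend to zero, so $\mathrm E_Qe^{-x_1^2}\to0$.

On $\mathcal G^c$, some suffix has mean square below 2. By Jensen's inequality, the mean of $e^{-x_i^2}$ over that suffix exceeds $e^{-2}$. Thus (F6) gives

$$
Q(\mathcal G^c)\le e^2\,\mathrm E_Qe^{-x_1^2}\to0.
$$

By (17), $R(T)/B(p)\ge1-o(1)$.

Since $\epsilon$ is arbitrary and $R^*\le R(T_{\theta^*})\le B(p)$, sufficiency and the last assertion of the theorem follow.

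### B. Necessity

Suppose that $\ln(1/p)\le Cm$ along a subsequence. Then $m\to\infty$ along it. Write $\rho=\rho_p$. Fact (F4) and the bound $\Pr(\chi_m^2\ge y)\le2^{m/2}e^{-y/4}$ give, eventually,

$$
m-1\le\rho^2\le C'm,\qquad C'=2+4C.
$$

Take the quadrant with $\tilde\theta=(0,\rho)$, and let $T=T_{\tilde\theta}$. Its acceptance region is $A=\{|x|\le\rho\}$. By (F2) and scaling, every symmetric convex set has its largest $P_\theta$-measure over $\Theta$ at $\tilde\theta$. In particular, $B(p)=P_{\tilde\theta}(A)$.

Under the uniform law on $A$, the nonnegative variable $W=\rho^2-\sum_{i<m}x_i^2$ has mean $3\rho^2/(m+2)\le3C'$. Put $t=6C'$. Then $W\le t$ with probability at least $1/2$. The density of $P_{\tilde\theta}(\cdot\mid A)$ is at least $e^{-1/2}$ times the uniform density, so

$$
P_{\tilde\theta}(W\le t\mid A)\ge1/4.
$$

Fix $v>m$. A miss requires no alarm at times $v+m-2$ and $v+m-1$. That is, it requires $X_v\in A$ and $W(X_v)\ge x_{v-1}^2$. Given the past, this is a symmetric convex condition on $X_v$. Hence, for every $\theta\in\Theta$,

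$$
\mathbb P_v^\theta(T\ge v+m\mid T\ge v)\le B(p)\Big[1-\tfrac14\,\mathbb P_\infty(x_{v-1}^2>t\mid T\ge v)\Big]. \tag{18}
$$

The event $\{x_{v-1}^2>t,\ T\ge v\}$ contains the intersection of

$$
\{T\ge v-1\},\qquad\Big\{\sum_{i=v-m}^{v-2}x_i^2\le\rho^2-t-1\Big\},\qquad\{t<x_{v-1}^2\le t+1\}.
$$

The first two events are decreasing in the squared samples, and the third is independent of them. By (F7) and $\mathbb P_\infty(T\ge v-1)\ge\mathbb P_\infty(T\ge v)$,

$$
\mathbb P_\infty(x_{v-1}^2>t\mid T\ge v)\ge\Pr(\chi_{m-1}^2\le m-t-2)\,\Pr(t<\chi_1^2\le t+1).
$$

The right side does not depend on $v$. By the central limit theorem it tends to a positive constant. Thus (18) gives $\limsup R^*/B(p)<1$ for these quadrants along the subsequence. ∎

## Appendix E: Proof of Theorem 4

### A. Part (a)

Here $\tilde\sigma>1$, so $A=A_{\tilde\theta}(p)$ is a ball. Let $-c\mathbf 1$ be its centre and $r$ its radius, and put $\lambda=mc^2$.

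It suffices to show that $P_\theta(A)\le P_{\tilde\theta}(A)$ on $\Theta$, because $b(p,\theta)\le P_\theta(A)$. By (F2) we may take $\mu=\tilde\mu$. If $\tilde\mu=0$ the claim follows by scaling, so assume $\tilde\mu>0$.

By (12), $P_{(\tilde\mu,\sigma)}(A)$ is log-concave in $1/\sigma$. It is therefore enough to show that

$$
\Psi(s)=P_{(\tilde\mu,\,s^{-1/2})}(A)=F_{m,\,s\lambda\tilde\sigma^4}(sr^2)
$$

has a nonnegative derivative at $s=1/\tilde\sigma^2$.

First we bound the radius. Under $P_0$, the variable $|x+c\mathbf 1|^2$ is distributed as $(Z+\sqrt\lambda)^2+\chi_{m-1}^2$, with $Z$ an independent standard normal variable. It is at least $\lambda+m+2$ when $Z\ge\sqrt{11/3}$ and $\chi_{m-1}^2\ge m-5/3$. By (F4), this event has probability at least $\frac12\Phi(-\sqrt{11/3})>0.013>p$. Hence

$$
r^2\ge\lambda+m+2. \tag{19}
$$

Put $\xi=r^2/\tilde\sigma^2$ and $\Lambda=\lambda\tilde\sigma^2$. Let $g_n$ be the central $\chi_n^2$ density, and let $\pi_j$ be the Poisson weights with mean $\Lambda/2$. The Poisson mixture representation gives

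$$
\partial_\xi F_{m,\Lambda}(\xi)=\sum_j\pi_jg_{m+2j}(\xi),\qquad\partial_\Lambda F_{m,\Lambda}(\xi)=-\sum_j\pi_jg_{m+2j+2}(\xi).
$$

Using $\xi g_n(\xi)=ng_{n+2}(\xi)$, we obtain

$$
\Psi'(1/\tilde\sigma^2)=\tilde\sigma^2\sum_j(m+2j-\Lambda)\,\pi_jg_{m+2j+2}(\xi).
$$

Let $J$ have probabilities $w_j$ proportional to $\pi_jg_{m+2j+2}(\xi)$, and put $y=2\mathrm EJ$. We must show that $m+y\ge\Lambda$.

The ratio

$$
\ell(j)=\frac{(j+1)w_{j+1}}{w_j}=\frac{\lambda r^2/4}{m/2+1+j}
$$

is decreasing in $j$, and $\mathrm E\ell(J)=\mathrm EJ$. Therefore

$$
\mathrm E[J(J-1)]=\mathrm E[J\ell(J)]\le\mathrm EJ\,\mathrm E\ell(J)=(\mathrm EJ)^2.
$$

The same recursion gives $\mathrm E[J(J+m/2)]=\lambda r^2/4$. Consequently,

$$
\lambda r^2\le y(y+m+2).
$$

Together with (19), this implies $y\ge\lambda$. Finally, the hypothesis $\tilde\sigma^2\ge1+\tilde\mu^2$ gives

$$
\Lambda=\lambda+\frac{m\tilde\mu^2}{\tilde\sigma^2-1}\le\lambda+m\le y+m,
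$$

as required.

### B. Part (b)

The Kullback–Leibler divergence of $\mathcal N(0,1)$ from $\mathcal N(\mu,\sigma^2)$ is

$$
D(\theta)=\ln\sigma+\frac{1+\mu^2}{2\sigma^2}-\frac12.
$$

Let $\theta^\circ=(\tilde\mu,\sqrt{1+\tilde\mu^2})$, which lies in $\Theta$. By Theorem 2 and Stein's lemma,

$$
R^*\ge b(q,\theta^\circ)\ge b(1/2,\theta^\circ)=e^{-mD(\theta^\circ)+o(m)}.
$$

For the nominal bound, fix $\epsilon>0$ and consider the acceptance region

$$
\{\ln(f_{\tilde\theta}/f_0)\le-m(D(\tilde\theta)-\epsilon)\}.
$$

Its level is exponentially small in $m$ by the Chernoff bound. It is therefore eventually below $p=e^{-o(m)}$. Its $P_{\tilde\theta}$-measure is at most $e^{-m(D(\tilde\theta)-\epsilon)}$, which thus bounds $b(p,\tilde\theta)$.

Letting $\epsilon\downarrow0$ and using $D(\tilde\theta)-D(\theta^\circ)=(\omega-1-\ln\omega)/2$ proves (b). ∎
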